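\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\crit}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{An Analysis of Constant Step Size SGD on Tame Non-smooth Objectives:\\
Stationary Law, Bias and Asymptotic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Balasubramanian, Volgushev and Erdogdu proved that constant step size stochastic gradient descent (SGD) on a dissipative, non-convex, non-smooth objective has a unique stationary law and obeys a central limit theorem. Inference requires knowing where this law puts its mass, how long the chain takes to reach it, and how large the limiting variance is. We study these questions at the exponential scale, as the step size $\eta$ tends to zero. The objective is subanalytic, and its gradient may jump across any number of curved, intersecting or tangent interfaces. For mini-batch noise with a Gaussian component, we show that a quasi-potential exists and that the stationary law concentrates exponentially on true local minimizers. If only finitely many other critical points exist, the law is given by the Freidlin--Wentzell formula. For isotropic Gaussian noise of variance $\tau^2$, and with no condition on the critical points, the stationary density is $\exp\{-(2(f-\min f)+o(1))/(\tau^2\eta)\}$. Hence the bias with respect to the global minimum vanishes. In this case we also find the exact exponents of the mixing time and of the worst-case asymptotic variance. The variance is subexponential exactly when no local minimum lies below the midpoint between the optimal value and the pass that leads from it to a fixed global minimizer.
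\end{abstract}

\section{Introduction}

Training objectives in machine learning are often both non-convex and non-smooth. The loss of a ReLU network, for instance, has many local minima, and its gradient jumps whenever a neuron switches on a data point. We consider the minimization of such a function $f:\rd\to\R$ by SGD with a constant step size $\eta>0$,
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\big(\nabla f(\theta_k)+\xi_{k+1}(\theta_k)\big),\qquad k\ge0 .
\end{equation}

Following the Markov chain viewpoint of \cite{DDB}, Yu et al.\ \cite{YBVE} showed that \eqref{eq:sgd} has a unique stationary law $\pi_\eta$ when $f$ is dissipative and the noise has a density component. They also showed that averages of a test function $\phi$ are asymptotically normal around $\pi_\eta(\phi)$, with some variance $\sigma^2_{\pi_\eta}(\phi)$. Neither result needs $\nabla f$ to be continuous. Their aim was to construct confidence intervals, and three things are missing for it. Their bias bounds vanish with $\eta$ only under conditions that force every critical point to be a global minimizer. Their rate of convergence depends on $\eta$ in an unspecified way. Finally, the size of $\sigma^2_{\pi_\eta}(\phi)$ is unknown, and they point to lower bounds on limiting variances as a delicate problem.

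For smooth objectives, $\pi_\eta$ can be described by Freidlin--Wentzell theory \cite{FW,AIMM}. The obstacle in the non-smooth case is that the drift and the noise in \eqref{eq:sgd} both have size $\eta$. Near a kink the chain is therefore not close to a diffusion. An iterate that slides along a kink crosses it in a positive fraction of its steps. Each crossing makes an error of order one in the usual expansions of the log-likelihood of a path. Over $1/\eta$ steps these errors are as large as the quantity to be computed.

We overcome this obstacle for subanalytic objectives. Our contributions are the following.
\begin{itemize}
\item For mini-batch noise with an arbitrarily small Gaussian component, Theorem~\ref{thm:V} shows that the exponential cost of moving between two points has a limit as $\eta\to0$. No transversality, and no bound on the number of interfaces that meet at a point, is assumed.
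\item Theorem~\ref{thm:law} shows that $\pi_\eta$ concentrates exponentially on true local minimizers. Under a generic finiteness condition, it also identifies $\lim\eta\log\pi_\eta$.
\item For isotropic Gaussian noise, Theorem~\ref{thm:gibbs} establishes the Gibbs law at the exponential scale on every such landscape. In particular the bias with respect to the \emph{global} minimum tends to zero, without any local growth condition.
\item In the same setting, Theorem~\ref{thm:var} gives the exact exponents of the mixing time and of the worst-case asymptotic variance. They are different: the variance can be subexponential while mixing is exponentially slow.
\end{itemize}

\noindent\textbf{More Related Works.}
The closest result is that of Azizian et al.\ \cite{AIMM}, who obtain the Freidlin--Wentzell description of $\pi_\eta$ when the objective and the noise are $C^2$. For non-smooth objectives, Bianchi et al.\ \cite{BHS} show that the limits of $\pi_\eta$ are carried by Clarke critical points, a set that also contains saddles and local maxima. Borkar \cite{Bor} studies SGD with a discontinuity across a manifold, including its invariant measure when the minima are non-degenerate. Attraction to, and avoidance of, non-minimizing points under decreasing step sizes are studied in \cite{Li,LiHu}.

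In probability, our problem belongs to large deviations with discontinuous statistics. A general upper bound, which need not be tight, is in \cite{DEW}. Matching bounds are known for a single interface \cite{DE92,BDE} and for queueing models that are homogeneous on the faces of an orthant \cite{DE95,Ign}. We know of no such result for general curved and singular interfaces.

Several ideas below are borrowed. The logarithm of a discounted Green function is used as a metric in \cite{Zer}. Balance equations across cuts appear in \cite{CK}. The critical depth and its path argument come from \cite{HKS}. Proposition~\ref{prop:def} is modelled on the approximation of inner distances by subanalytic functions in \cite{KO}. Our geometric tool is Lipschitz stratification \cite{Mos,Par88,Par94,HY}, which \cite{LS,CS} brought to the convergence analysis of subgradient methods.

\medskip
\noindent\textbf{Notation.}
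We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for balls. The Clarke subdifferential is $\partial f$, the critical set is $\crit=\{x:0\in\partial f(x)\}$, and $f^*=\min f$. The kernel of \eqref{eq:sgd} is $P$, and $p^n_\eta(x,y)$ is its $n$-step density. We also write $\pi_\eta(y)=\int p^1_\eta(x,y)\pi_\eta(dx)$ for the stationary density. The symbol $o(1)$ refers to $\eta\to0$, and the positive constants $c,C$ may change from line to line.

\section{Stationary Law of the Constant Step Size SGD}\label{sec:law}

We call a locally bounded map on $\rd$ \emph{tame} if its graph is subanalytic. Analytic maps are tame, and so are locally bounded semialgebraic maps. The class is closed under sums, products, maxima and composition.

\begin{assumption}[Tameness]\label{as:tame}
The objective $f$ is locally Lipschitz and tame.
\end{assumption}

We do not assume weak convexity or Clarke regularity, both of which fail for ReLU networks.

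\begin{assumption}[Noise sequence]\label{as:noise}
Given the past and $\theta_k=\theta$, the stochastic gradient in \eqref{eq:sgd} has law
\[
\frac1m\sum_{j=1}^m\mathcal N\big(g_j(\theta),\Sigma_j(\theta)\big).
\]
The maps $g_j,\Sigma_j$ are tame, and the eigenvalues of $\Sigma_j$ lie in a fixed compact subset of $(0,\infty)$. The mean $\bar g=\frac1m\sum_jg_j$ equals $\nabla f$ almost everywhere.
\end{assumption}

The index $j$ stands for a mini-batch. The maps $g_j$ and $\Sigma_j$ may be discontinuous, and $g_j$ may be the output of backpropagation. The Gaussian component supplies the density that \cite{YBVE} also requires, although the noise allowed there is more general.

\begin{assumption}[Linear growth and dissipativity]\label{as:diss}
There are $L,\alpha,\beta>0$ such that $|g_j(\theta)|\le L(1+|\theta|)$ and $\ip{\theta}{\bar g(\theta)}\ge\alpha|\theta|^2-\beta$ for all $\theta$ and $j$.
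\end{assumption}

Under these assumptions, \cite[Proposition 2.1 and Theorem 2.1]{YBVE} provide $\pi_\eta$ and the central limit theorem for all small $\eta$. Our first result constructs the cost of a transition.

\begin{theorem}[Quasi-potential]\label{thm:V}
Let Assumptions~\ref{as:tame}--\ref{as:diss} hold. For every $\lambda\in(0,1]$ the limit
\[
V_\lambda(x,y)=-\lim_{\eta\to0}\eta\log\sum_{n\ge1}e^{-\lambda n}p_\eta^n(x,y)
\]
exists, locally uniformly in $(x,y)$. As $\lambda\downarrow0$ it decreases to a locally Lipschitz function $V\ge0$, which vanishes on the diagonal and satisfies the triangle inequality.
\end{theorem}

The difficulty is that $V$ depends on the geometry at many scales. Two interfaces that are tangent at a point enclose a channel whose width is comparable to one step at distance about $\sqrt\eta$ from that point. The cheapest way to linger near the point may be to circulate through this channel, which the tangent cone does not see. We prove that the transition cost is, up to any prescribed error, a subanalytic function of $\eta$. Such a function cannot oscillate as $\eta\to0$.

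A \emph{well} is a connected component of a sublevel set $\{f\le t\}$ on which $f\equiv t$. There are finitely many wells. Each is a connected component of $\crit$ and consists of local minimizers. A plateau from whose edge one can descend is not a well.

\begin{theorem}[Stationary law]\label{thm:law}
Let Assumptions~\ref{as:tame}--\ref{as:diss} hold.
\begin{enumerate}[label=(\alph*)]
\item For every open set $O$ containing the wells, there is $c>0$ such that $\pi_\eta(O)\ge1-e^{-c/\eta}$ for small $\eta$.
\item Suppose that only finitely many critical points lie outside the wells, and let $K_1,\dots,K_N$ be the components of $\crit$. Then $V$ vanishes on each $K_i\times K_i$. Let $E_i$ be the minimum of $\sum_{j\to l}V(K_j,K_l)$ over the spanning trees on $\{1,\dots,N\}$ directed towards $i$. Then, locally uniformly in $\theta$,
\[
-\lim_{\eta\to0}\eta\log\pi_\eta(\theta)=\min_i\big\{E_i+V(K_i,\theta)\big\}-\min_iE_i .
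\]
\end{enumerate}
\end{theorem}

The hypothesis in (b) is generic. By the projection formula of \cite{BDLS}, the graph of $\partial f$ has dimension at most $d$. Hence $f-\ip{v}{\cdot}$ has finitely many critical points for almost every $v\in\rd$.

\section{Bias and Asymptotic Variance}\label{sec:gauss}

For the following noise model the answers become explicit, and no condition on $\crit$ is needed.

\begin{assumption}[Isotropic noise]\label{as:iso}
In Assumption~\ref{as:noise}, $m=1$ and $\Sigma_1\equiv\tau^2I$ for some $\tau>0$.
\end{assumption}

\subsection{Bias without local regularity}

\begin{theorem}[Gibbs law]\label{thm:gibbs}
Let Assumptions~\ref{as:tame}--\ref{as:diss} and \ref{as:iso} hold. Then
\begin{equation}\label{eq:rev}
V(x,y)-V(y,x)=\frac{2}{\tau^2}\big(f(y)-f(x)\big)\qquad\text{for all }x,y,
\end{equation}
and, locally uniformly in $\theta$,
\[
-\lim_{\eta\to0}\eta\log\pi_\eta(\theta)=\frac2{\tau^2}\big(f(\theta)-f^*\big).
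\]
Consequently $\pi_\eta(f)\to f^*$. More generally, if $\phi$ is continuous, grows at most polynomially, and equals $\phi^*$ at all global minimizers, then $\pi_\eta(\phi)\to\phi^*$.
\end{theorem}

On a general landscape, \cite[Proposition 3.1]{YBVE} bounds the bias only by a constant. Theorem~\ref{thm:gibbs} shows that it vanishes, whatever spurious minima, saddles and kinks are present.

The chain is far from reversible near a kink, so \eqref{eq:rev} needs an explanation. Along a stratum of the discontinuity set, a change of variables that is almost an isometry nearly splits the chain into two independent parts. One is a Gaussian random walk along the stratum. The other is a transversal chain about which we know nothing. We reverse the first part and let the second run forward.

\subsection{Mixing time and asymptotic variance}

Let $b(x,y)$ be the least $t$ for which $x$ and $y$ lie in the same component of $\{f\le t\}$. Fix a global minimizer $\theta^*$ and put
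\[
H=\max_x\big\{b(x,\theta^*)-f(x)\big\},\qquad
\Gamma=\max_x\big\{b(x,\theta^*)+f^*-2f(x)\big\}.
\]
If $b(x,\theta^*)>f(x)$, moving $x$ to the lowest point of its component of $\{f<b(x,\theta^*)\}$ leaves $b$ unchanged. Both maxima are therefore attained at wells, and $0\le\Gamma\le H$. For a ball $K$ whose interior contains $\crit$, let $t_{\rm mix}(\eta)$ be the first $n$ with $\sup_{x\in K}\|P^n(x,\cdot)-\pi_\eta\|_{\rm TV}\le1/4$.

\begin{theorem}[Mixing time and variance]\label{thm:var}
Let Assumptions~\ref{as:tame}--\ref{as:diss} and \ref{as:iso} hold. Then
\[
\lim_{\eta\to0}\eta\log t_{\rm mix}(\eta)=\frac{2H}{\tau^2},\qquad
\lim_{\eta\to0}\eta\log\Big(1+\sup_{\Lip(\phi)\le1}\sigma^2_{\pi_\eta}(\phi)\Big)=\frac{2\Gamma}{\tau^2}.
\]
If the global minimizers form a connected set, the supremum may be replaced by the single test function $\phi=\min(f,f^*+1)$.
\end{theorem}

Mixing is thus subexponential exactly when all sublevel sets are connected. The variance obeys a midpoint rule instead. A well at level $t$ behind a pass at level $b$ has mass about $e^{-2(t-f^*)/(\tau^2\eta)}$, and a visit to it lasts about $e^{2(b-t)/(\tau^2\eta)}$ steps. Its contribution to the variance is the product of the two, which is exponentially large when $t<(f^*+b)/2$.

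\section{Examples}

\subsection{Regularized ReLU classification}

Let $h_\theta(x)=\sum_l a_l\max(0,\ip{w_l}{x})$ with $\theta=(a_l,w_l)_l$, and let
\[
f(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_ih_\theta(x_i)}\big)+\frac\mu2|\theta|^2,\qquad\mu>0 .
\]
This function is tame, and its mini-batch gradients $g_j$ are tame with linear growth. Since $h_\theta$ is $2$-homogeneous in $\theta$ and $z/(1+e^z)\le1$, we have $\ip{\theta}{g_j(\theta)}\ge\mu|\theta|^2-2$. Section~\ref{sec:law} therefore applies to mini-batch SGD with any non-degenerate Gaussian perturbation. With full gradients and isotropic noise, $\pi_\eta$ concentrates on the global minimizers, for every width and every data set.

\subsection{A non-smooth double well}

Let $f(\theta)=\min\{\theta^2,(\theta-2)^2+t\}$ on $\R$, with $0<t<4$. The pass has height $(1+t/4)^2$, so
\[
H=(1-t/4)^2,\qquad\Gamma=\max\{0,(1+t/4)^2-2t\}.
\]
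For every $t$ the bias vanishes and the mixing time is exponential. The worst-case variance is exponentially large if and only if $t<12-8\sqrt2\approx0.69$. In that range, the width of an asymptotic confidence interval is governed by a well of exponentially small mass.

\section{Discussions}

Theorem~\ref{thm:var} is relevant to the variance estimators suggested in \cite[Section 5]{YBVE}. When $\Gamma>0$, the asymptotic variance is produced by transitions that take exponentially long to occur. A run of polynomial length is unlikely to contain one.

Our results have three limitations. They concern exponents, and give neither prefactors nor a rate for the bias. They use a Gaussian component in the noise, so pure mini-batch noise is not covered. Finally, for anisotropic noise with a continuum of critical points outside the wells, we describe all subsequential limits of $\eta\log\pi_\eta$ in Lemma~\ref{lem:W}, but we do not prove that they coincide.

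\begin{thebibliography}{99}\small
\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024. arXiv:2406.09241.
\bibitem{BeHS} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44, 2005.
\bibitem{BHS} P. Bianchi, W. Hachem and S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. \emph{Set-Valued Var. Anal.} 30, 2022.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007.
\bibitem{Bor} V. S. Borkar. Stochastic gradient descent with discontinuity across a manifold. arXiv:2608.07618, 2026.
\bibitem{BDE} M. Bou\'e, P. Dupuis and R. S. Ellis. Large deviations for small noise diffusions with discontinuous statistics. \emph{Probab. Theory Related Fields} 116, 2000.
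\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{CK} D. P. Connors and P. R. Kumar. Simulated annealing type Markov chains and their order balance equations. \emph{SIAM J. Control Optim.} 27, 1989.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{DE92} P. Dupuis and R. S. Ellis. Large deviations for Markov processes with discontinuous statistics, II: random walks. \emph{Probab. Theory Related Fields} 91, 1992.
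\bibitem{DE95} P. Dupuis and R. S. Ellis. The large deviation principle for a general class of queueing systems, I. \emph{Trans. Amer. Math. Soc.} 347, 1995.
\bibitem{DEW} P. Dupuis, R. S. Ellis and A. Weiss. Large deviations for Markov processes with discontinuous statistics, I: general upper bounds. \emph{Ann. Probab.} 19, 1991.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem{HY} I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. \emph{J. Eur. Math. Soc.} 20, 2018.
\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.
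\bibitem{Ign} I. Ignatiouk-Robert. Large deviations for processes with discontinuous statistics. \emph{Ann. Probab.} 33, 2005.
\bibitem{KO} K. Kurdyka and P. Orro. Distance g\'eod\'esique sur un sous-analytique. \emph{Rev. Mat. Univ. Complut. Madrid} 10, 1997.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem{Li} J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
\bibitem{LiHu} S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{Par88} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier} 38, 1988.
\bibitem{Par94} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27, 1994.
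\bibitem{YBVE} L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. arXiv:2006.07904, 2020.
\bibitem{Zer} M. Zerner. Directional decay of the Green's function for a random nonnegative potential on $\mathbb Z^d$. \emph{Ann. Appl. Probab.} 8, 1998.
\end{thebibliography}

\appendix
\section{Proofs for Sections~\ref{sec:law} and \ref{sec:gauss}}

\subsection{Preliminaries and additional notation}

\emph{Definable} means globally subanalytic. A tame map restricted to a closed ball is definable. We use the following standard facts \cite{DM}. Sets and functions described by first-order formulas in definable data are definable, and choices can be made definably. In a definable family, the number of connected components is uniformly bounded. Definable sets are locally connected by rectifiable arcs. A bounded definable function of one variable has one-sided limits.

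The map $\partial f$ is upper semicontinuous, and $\partial f(x)$ is the convex hull of the limits of gradients taken outside any null set. So the bounds of Assumption~\ref{as:diss} hold for all Clarke subgradients. Hence $f$ is coercive and $\crit$ is compact and definable. We quote two further results.

\begin{enumerate}[label=(Q\arabic*)]
\item\label{q:chain} The set $f(\crit)$ is finite \cite{BDLS}. For every absolutely continuous curve $\gamma$ and almost every $t$, we have $(f\circ\gamma)'(t)=\ip{\zeta}{\dot\gamma(t)}$ for all $\zeta\in\partial f(\gamma(t))$ \cite[Theorem 5.8]{DDKL}.
\item\label{q:strat} Let $(X_s)$ be a definable family of compact subsets of $\R^k$ of dimension less than $k$, each having an isolated point. There are a constant $C_1\ge1$ and definable families of closed sets $\emptyset\ne X^0_s\subset\dots\subset X_s^{k-1}=X_s$ with the following properties. The set $X_s^0$ is finite, and $X^j_s\setminus X_s^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. For $j\ge1$, $q\in X^j_s\setminus X_s^{j-1}$ and a unit tangent vector $e$ at $q$, there is a vector field $v$ on $\R^k$, tangent to all these strata, such that
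\[
v(q)=e,\qquad\Lip(v)\le C_1/\dist(q,X_s^{j-1}).
\]
\end{enumerate}
In \ref{q:strat}, Lipschitz stratifications with constants independent of $s$ exist by \cite[Theorem 1.3.5]{HY}. By \cite[Proposition 1.5]{Par88}, the field equal to $0$ on $X^{j-1}_s$ and to $e$ at $q$ extends tangentially to $X_s$. Its Lipschitz constant grows by a factor that depends only on $k$ and those constants. Kirszbraun's theorem then extends it to $\R^k$. By uniqueness for Lipschitz differential equations, the flow of $v$ preserves each stratum, and hence $X_s$.

\begin{lemma}[Tails]\label{lem:tail}
There is $c>0$ such that, for every compact $K$, all small $\eta$, and all $x\in K$, $n\ge0$, $\rho\ge1$,
\[
\PP_x(|\theta_n|\ge\rho)+\pi_\eta(|\theta|\ge\rho)\le e^{-(c\log\rho-C_K)/\eta}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf g$ be the stochastic gradient at $\theta$, and put $Y=-2\ip{\theta}{\mathsf g}/(1+|\theta|^2)$ and $Y'=|\mathsf g|^2/(1+|\theta|^2)$. The function $\Lambda(\theta)=(1+|\theta|^2)^{c/\eta}$ satisfies $P\Lambda\le\Lambda\,\E e^{cY+c\eta Y'}$. The variables $Y$ and $\sqrt{Y'}$ are sub-Gaussian uniformly in $\theta$, and $\E Y\le-\alpha$ outside a ball. For small $c$, and then small $\eta$, this gives $P\Lambda\le e^{-c\alpha/2}\Lambda+e^{C/\eta}$. Iterating bounds $\E_x\Lambda(\theta_n)$ and $\pi_\eta(\Lambda)$ by $e^{C_K/\eta}$. Markov's inequality completes the proof.
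\end{proof}

\subsection{Proof of Theorem~\ref{thm:V}}

We first work in units in which the step size is one. Fix $\lambda\in(0,1]$ and $A\ge1$. An \emph{environment} is a measurable map $a=(g_j,\Sigma_j)_{j\le m}$ on $\rd$ with $|g_j|\le A$ and $A^{-1}I\preceq\Sigma_j\preceq AI$. Let $k_a(x,\cdot)$ be the density of $\frac1m\sum_j\mathcal N(x-g_j(x),\Sigma_j(x))$, and put
\[
G_a=\sum_{n\ge1}e^{-\lambda n}k_a^n,\qquad D_a=C_0-\log G_a .
\]
Until the end of Proposition~\ref{prop:def}, the constants $c,C,C_0,A_1$ depend only on $\lambda,A,d,m$.

\begin{lemma}\label{lem:metric}
The constants can be chosen so that the following hold for all environments.
\begin{enumerate}[label=(\roman*)]
\item $c|x-y|\le D_a(x,y)\le C(1+|x-y|)$, and $D_a(x,z)\le D_a(x,y)+D_a(y,z)$.
\item If $2\le r<|x-y|$, there is $z$ with $|z-x|=r$ and $D_a(x,z)+D_a(z,y)\le D_a(x,y)+C\log r$.
\item Let $\Phi:\rd\to\rd$ fix $x$, with $\Lip(\Phi-\mathrm{id})\le\eps\le1/2$. Put $r=A_1(1+|x-y|)$. Suppose that $|a\circ\Phi-a'|\le\eps$ on $B(x,r)$, outside a set of measure at most $e^{-r}$. Then
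\[
|D_a(x,y)-D_{a'}(x,y)|+|D_a(y,x)-D_{a'}(y,x)|\le C\eps|x-y|+C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^{-C(1+|x-y|^2)}\le k_a(x,y)\le Ce^{-c|x-y|^2}$. Restricting the intermediate points to unit balls along a segment gives
\begin{equation}\label{eq:segment}
k_a^n(x,y)\ge\exp\big(-Cn-C|x-y|^2/n\big).
\end{equation}
So there is $n_0$ such that $k_a(x,y)\le Ck_{a'}^{n_0}(x',y')$ for any two environments, whenever $|x-x'|,|y-y'|\le1$. Apply this to the first or the last step of a path. It follows that moving $x$ or $y$ by a distance $t$ changes $G_a(x,y)$ by a factor at most $e^{C(1+t)}$. We call this the Harnack inequality. It also follows that changing $a$ on a null set changes $G_a$ by a bounded factor.

(i) A path $x=z_0,\dots,z_n=y$ has weight $e^{-\lambda n}\prod_ik_a(z_i,z_{i+1})$ and energy $\mathsf E=\sum_i(1+|z_{i+1}-z_i|^2)$. The energy is at least the length of the path. For small $\kappa>0$, the kernel $k_a(z,z')e^{\kappa(1+|z-z'|^2)}$ is bounded and has mass at most $e^{\lambda/2}$. Hence
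\begin{equation}\label{eq:energy}
\text{the paths from $x$ to $y$ with }\mathsf E\ge t\text{ have total weight at most }Ce^{-\kappa t}.
\end{equation}
This gives $G_a(x,y)\le Ce^{-\kappa|x-y|}$. The lower bound on $G_a$ follows from \eqref{eq:segment}.

Let $N\ge1$ be the first time the chain with kernel $k_a$ visits $B(y,1)$. By the Harnack inequality and the strong Markov property,
\[
G_a(x,y)\le C\int_{B(y,1)}G_a(x,y')\,dy'\le C\,\E_xe^{-\lambda N},\qquad
G_a(x,z)\ge c\,\E_xe^{-\lambda N}\,G_a(y,z).
\]
A large $C_0$ now gives (i).

(ii) Every path has a step from some $w\in B(x,r)$ to some $w'\notin B(x,r)$. Let $z$ be the point where $[w,w']$ meets the sphere. By the Harnack inequality,
\[
G_a(x,w)G_a(w',y)\le e^{C(1+|w-w'|)}G_a(x,z)G_a(z,y).
\]
If the step is the first or the last one, the corresponding factor on the left is replaced by $1$, and the bound persists by (i). Integrating against $k_a(w,w')$ gives $G_a(x,y)\le Cr^d\sup_{|z-x|=r}G_a(x,z)G_a(z,y)$.

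(iii) Let $\mathcal Z$ be the exceptional set. The paths with an intermediate point in $\mathcal Z$ contribute at most $\int_{\mathcal Z}G_{a'}(x,z)G_{a'}(z,y)\,dz\le Ce^{-r}$ to $G_{a'}(x,y)$. By (i) and \eqref{eq:energy}, if $A_1$ is large, half of $G_{a'}(x,y)$ comes from paths that avoid $\mathcal Z$ and have $\mathsf E\le r/4$. These paths stay in $B(x,r/2)$.

Map them by the bi-Lipschitz homeomorphism $\Phi$. After changing $a$ at the initial point, the weight of each step changes by a factor at most $e^{C\eps(1+|z_{i+1}-z_i|^2)}$. Each Jacobian is at least $e^{-C\eps}$. Hence $G_a(x,\Phi(y))\ge ce^{-C\eps r}G_{a'}(x,y)$. Since $|\Phi(y)-y|\le\eps|x-y|$, this is one of the required inequalities. The others follow in the same way, using $\Phi^{-1}$ and paths from $y$ to $x$.
\end{proof}

For a unit vector $e$, define $a^{x,e}(z)=a(z-\ip{z-x}{e}e)$. This environment is constant in the direction $e$.

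\begin{lemma}[Straightening]\label{lem:straight}
Let $a$ be locally constant outside a closed null set $X$. Let $v$ be a vector field whose flow preserves $X$, with $|v(x)-e|\le\eps$ and $\Lip(v)\le\eps/r$, where $\eps$ is small. Then there is $\Phi$ fixing $x$ such that $\Lip(\Phi-\mathrm{id})\le C\eps$ and $a\circ\Phi=a^{x,e}$ almost everywhere on $B(x,r)$.
\end{lemma}
\begin{proof}
Let $\varphi_t$ be the flow. For $w\in x+e^\perp$ with $w+te\in B(x,r)$, put $\Phi(w+te)=\varphi_t(w)$. Then
\[
\Phi(w+te)-(w+te)=\int_0^t\big(v(\varphi_s(w))-e\big)\,ds .
\]
By Gronwall's inequality this is $C\eps$-Lipschitz in $(w,t)$. Extend $\Phi-\mathrm{id}$ to $\rd$ by Kirszbraun's theorem. For almost every $z=w+te$ we have $\Phi(z)\notin X$. The whole orbit of $w$ then avoids $X$, so $a(\Phi(z))=a(w)$.
\end{proof}

The next proposition is the main step. We write $z=(z',z'')\in\R^k\times\R^{d-k}$.

\begin{proposition}\label{prop:def}
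Let $0\le k\le d$, and let $(a_s)$ be a definable family of environments. Suppose that each $a_s$ depends only on $z'$ and is constant for $z'$ outside a bounded set, which may depend on $s$. Then for every $\eps>0$ there are a definable function $U^*(s,x,y)$ and a constant $C_\eps$ such that
\[
|D_{a_s}(x,y)-U^*(s,x,y)|\le\eps|x-y|+C_\eps\qquad\text{for all }s,x,y .
\]
\end{proposition}

\begin{proof}
We use induction on $k$. It suffices to obtain the error $C\eps|x-y|+C_\eps$ for small $\eps$. By Lemma~\ref{lem:metric}(iii) with $\Phi=\mathrm{id}$, we may round the values of the environments to a fixed finite set. We drop $s$ from the notation and write $D=D_{a_s}$. All constants below are uniform in $s$, and all functions named $U$ are definable jointly in $s$.

For $k\ge1$, let $X\subset\R^k$ be the set where $a$ is not locally constant, together with one extra isolated point. Stratify it by \ref{q:strat}. For $k=0$, let $X^0=\R^0$. In both cases $X^0$ has at most $N_0$ points, for some $N_0$. Put $\varrho(z)=\dist(z',X^0)$.

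\medskip\noindent\textbf{Step 1: pairs far from $X^0$.}
This step is empty for $k=0$. Let $\varrho=\varrho(x)>0$ and $\omega=\eps/(2C_1)$. Let $j\ge1$ be the least index with $\dist(x',X^j)\le\omega^j\varrho$. Choose definably a point $q\in X^j$ nearest to $x'$, and a unit tangent vector $e$ at $q$. We have $\dist(q,X^{j-1})\ge\omega^{j-1}\varrho/2$. So the field of \ref{q:strat} satisfies the hypotheses of Lemma~\ref{lem:straight} with $r=\omega^j\varrho$. If there is no such $j$, then $a$ is constant on $B(x,\omega^k\varrho)$, and we take any fixed unit vector $e\in\R^k$.

Put $\delta=\omega^k/(4A_1)$. In both cases, Lemma~\ref{lem:metric}(iii) gives
\[
|D(x,y)-D_{a^{x,e}}(x,y)|\le C\eps|x-y|+C\qquad\text{if }1+|x-y|\le4\delta\varrho(x).
\]
The environments $a^{x,e}$ form a definable family indexed by $(s,x)$. After a definable rotation, which also acts on the $g_j$ and $\Sigma_j$, they depend on $k-1$ coordinates. By induction, $D$ is within $C\eps|x-y|+C_\eps$ of a definable function on these pairs. Now fix $R\ge2$ so large that this $C_\eps$ is at most $\eps R$, and $\log r\le\eps r$ for all $r\ge R$.

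\medskip\noindent\textbf{Step 2: pairs with $|x-y|\le2R$.}
On $B(x,A_1(1+2R))$ replace $a(z)$ by $a(x+h\lfloor(z-x)/h\rfloor)$, and replace it by a constant elsewhere. The number of jumps of $a$ on lines parallel to the axes is uniformly bounded. Rounding one coordinate at a time, we see that inside the ball $a$ changes on a set of measure $O(h)$, uniformly in $s$ and $x$. For small $h$, Lemma~\ref{lem:metric}(iii) shows that $D(x,y)$ changes by at most $C$. Round $y-x$ to $\mathbb Z^d$ as well. Up to translation only finitely many configurations remain, and each occurs on a definable set of $(s,x,y)$. So $D$ is within $C$ of a definable function on these pairs.

\medskip\noindent\textbf{Step 3: a definable upper bound.}
Let $\ell(z)=\max(R,\delta\varrho(z))$, and call $(x,y)$ \emph{short} if $|x-y|\le2\ell(x)$. Steps 1 and 2 and Lemma~\ref{lem:metric}(i) provide a definable $U$, invariant under translations of $z''$, such that
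\[
D\le U\le C(1+|x-y|)\ \text{ everywhere},\qquad
U\le D+C\eps(|x-y|+R)\ \text{ on short pairs}.
\]
Let $U_N(x,y)$ be the infimum of $\sum_iU(x_i,x_{i+1})$ over chains from $x$ to $y$ with at most $N$ links. For $w\in\{0\}\times\R^{d-k}$ and $t>0$, translation invariance and the triangle inequality give
\begin{equation}\label{eq:repeat}
D(z,z+tw)\le t\,U_{N_1}(z,z+w)+C(1+|w|).
\end{equation}
Define $U^*(x,y)$ as the infimum of the total cost of chains from $x$ to $y$ with at most $N_2$ links. Here any link may be charged $U$, and a link of the form $(z,z+tw)$ may instead be charged the right side of \eqref{eq:repeat}. Then $U^*$ is definable and $U^*\ge D$. It remains to choose $N_1,N_2$ so that $U^*\le D+C\eps\Delta+C_\eps$, where $\Delta=|x-y|$. We may assume that $(x,y)$ is not short.

\medskip\noindent\textbf{Step 4: an almost optimal chain on a net.}
Start from $x_0=x$. As long as $|x_i-y|>\ell(x_i)$, obtain $x_{i+1}$ from Lemma~\ref{lem:metric}(ii) applied to $(x_i,y)$ with $r=\ell(x_i)$. Then jump to $y$. Each use of the lemma decreases $D(x_i,y)$ by at least $c\,\ell(x_i)$, so the construction terminates. Since $\ell$ is $\delta$-Lipschitz, consecutive values of $\ell$ are comparable.

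Take a maximal set of points in $\R^k$ with $|u-\tilde u|\ge\eps\min(\ell(u),\ell(\tilde u))$ for $u\ne\tilde u$. By a volume count there is $M=M(\eps,\delta,N_0)$ such that, for every $t$, at most $M$ points of this net have $\ell\in[t,2t]$. Move each $x_i'$ to the net, by at most $\eps\ell(x_i)$. The links stay short, and
\begin{equation}\label{eq:chain}
\sum_i\ell(x_i)\le C\Delta,\qquad\sum_iU(x_i,x_{i+1})\le D(x,y)+C\eps\Delta .
\end{equation}
Two extra links, of cost at most $C\eps\Delta$, restore the endpoints.

Call a piece of the chain \emph{simple} if its points $x_i'$ are distinct. Call it a \emph{simple loop} if they are distinct except that the first equals the last. In either case the values $\ell(x_i)\le t$ sum to at most $CMt$. Consequently,
\begin{equation}\label{eq:prune}
\text{deleting the interior points with $\ell\le t$ raises the cost of the piece by at most $CMt$.}
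\end{equation}

\medskip\noindent\textbf{Step 5: reduction to boundedly many links.}
Call a point \emph{small} if $\ell\le\nu\Delta$, where $\nu\in(0,1)$ is chosen below. Erase simple loops of small points one after another, translating the rest of the chain in $z''$ each time. Stop when every maximal run of small points is simple. Every run keeps at least one point.

By \eqref{eq:chain}, the remaining chain has at most $C/\nu$ points that are not small, and at most $C/\nu$ runs. Apply \eqref{eq:prune} to each run with $t=\eps\nu\Delta/M$. This costs at most $C\eps\Delta$ in total. It leaves a number of links that is bounded in terms of $\eps,\nu,M$.

Now consider an erased loop. Let $t$ be its largest value of $\ell$, and shift it cyclically so that it starts where this value is attained. Its displacement $w\in\{0\}\times\R^{d-k}$ satisfies $|w|\le CM\nu\Delta$. Apply \eqref{eq:prune} with threshold $\eps t/M$. This costs at most $C\eps t$ and leaves at most $N_1=N_1(\eps,M)$ links. Different loops use different links of the original chain. So by \eqref{eq:chain} these extra costs sum to at most $C\eps\Delta$.

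Each run of the original chain lies over one component of the $3\nu\Delta/\delta$-neighborhood of $X^0$. There are at most $N_0$ components, each of diameter at most $6N_0\nu\Delta/\delta$. Fix one, and add up the vectors (displacement, cost) of the pruned loops erased from it. By Carath\'eodory's theorem for cones, the sum is a positive combination of at most $d+1$ of these vectors. At a point of the remaining chain over this component, insert one detour for each of the selected loops. The detour goes to the base point of the loop, repeats the loop with its real coefficient by means of \eqref{eq:repeat}, and returns.

The total displacement is now restored, so the chain ends at $y$. The detours cost what the pruned loops cost, plus at most
\[
CN_0(d+1)\big(N_0\nu\Delta/\delta+M\nu\Delta+1\big).
\]
This is at most $\eps\Delta+C_\eps$ if $\nu$ is small. The number of links is bounded by some $N_2$ independent of $s,x,y$. With \eqref{eq:chain}, this gives $U^*\le D+C\eps\Delta+C_\eps$.
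\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
Fix a ball $K$ and a large $\rho$. Let $a_\eta(z)=(g_j(\eta z),\Sigma_j(\eta z))_j$ for $|\eta z|\le\rho$, and let $a_\eta$ be constant elsewhere. Until $\theta_n$ leaves $B(0,\rho)$, the chain $\theta_n/\eta$ has kernel $k_{a_\eta}$.

Let $x,y\in K$. By Lemma~\ref{lem:tail}, paths that leave the ball contribute at most $C_\lambda e^{-(c\log\rho-C_K)/\eta}$ to the Green function of either rescaled chain. The bound \eqref{eq:segment} uses the environment only near a segment. So both Green functions are at least $\exp(-C_K(1+|x-y|/\eta))$, with $C_K$ independent of $\rho$ and $\lambda$. For large $\rho$ we obtain, uniformly on $K\times K$,
\begin{equation}\label{eq:trunc}
-\eta\log\sum_{n\ge1}e^{-\lambda n}p^n_\eta(x,y)=\eta D_{a_\eta}(x/\eta,y/\eta)+o(1).
\end{equation}

The family $(a_\eta)$ is definable. By Proposition~\ref{prop:def} with $k=d$, the right side of \eqref{eq:trunc} is within $\eps|x-y|+o(1)$ of a bounded definable function of $\eta$, and this function has a limit. As $\eps$ is arbitrary, $V_\lambda(x,y)$ exists. Lemma~\ref{lem:metric}(i) gives uniform convergence and the triangle inequality. Finally $0\le V_\lambda(x,y)\le C_K|x-y|$ and $V_\lambda$ is monotone in $\lambda$. This proves the claims about $V$.
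\end{proof}

Since $p_\eta^n\le e^{\lambda n}\sum_{l\ge1}e^{-\lambda l}p_\eta^l$ for every $\lambda$, we also obtain, for fixed $T$ and compact $K$,
\begin{equation}\label{eq:upper}
p^n_\eta(x,y)\le e^{-(V(x,y)-o(1))/\eta}\qquad\text{uniformly for }x,y\in K,\ 1\le n\le T/\eta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:law}}

We use the usual fluid limit; see \cite{BeHS}. Fix $u\in\rd$, a compact $K$, and $T,r>0$, and subtract $u$ from every stochastic gradient. Then, uniformly for $\theta_0\in K$ and with probability at least $1-e^{-c/\eta}$, the path $t\mapsto\theta_{\lfloor t/\eta\rfloor}$ stays on $[0,T]$ within $r$ of a solution of
\begin{equation}\label{eq:DI}
\dot\gamma\in u-\partial f(\gamma).
\end{equation}
Indeed, stop the martingale $\eta\sum_k\xi_k$ when the path exits a large ball. Its increments are sub-Gaussian, so it stays below any fixed $r'$ with the stated probability. On this event Gronwall's inequality prevents the exit. Almost surely $\bar g(\theta_k)\in\partial f(\theta_k)$ for $k\ge1$. As $\eta,r'\to0$, such paths are relatively compact, and their limits solve \eqref{eq:DI} because $\partial f$ is upper semicontinuous with convex values. By \ref{q:chain}, solutions satisfy
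\begin{equation}\label{eq:descent}
(f\circ\gamma)'=\ip{u}{\dot\gamma}-|\dot\gamma|^2\quad\text{almost everywhere}.
\end{equation}

\begin{lemma}\label{lem:zero}
\begin{enumerate}[label=(\roman*)]
\item For every open $O\supset\crit$, compact $K$ and $M>0$, there is $T$ such that $\PP_x(\theta_n\notin O\text{ for }1\le n<T/\eta)\le e^{-M/\eta}$ for $x\in K$ and small $\eta$.
\item If $V(x,y)=0$, then $y$ lies in the component of $x$ in $\{f\le f(x)\}$.
\item If $x$ and $y$ are joined by a rectifiable arc of local minimizers, then $V(x,y)=0$. In particular, $V$ vanishes within each well.
\item For every $x$ there is a well $Z$ with $V(x,Z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:tail}, choose a ball $K'$ with $\PP_x(\theta_n\notin K')\le e^{-2M/\eta}$ for all $n$. Near $K'\setminus O$ the subgradients are bounded away from zero. By \eqref{eq:descent} with $u=0$, no solution stays there for a time $T_0$, if $T_0$ is large. So the chain stays in $K'\setminus O$ for $T_0/\eta$ steps with probability at most $e^{-c/\eta}$. Iterate this bound.

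(ii) Suppose the conclusion fails. A decreasing intersection of compact connected sets is connected. So for some $t>f(x)$, the point $y$ lies outside the component $\mathcal U$ of $x$ in $\{f\le t\}$. Choose $f(x)<t_1<t_2<t$ with no critical value in $[t_1,t_2]$. Solutions with $u=0$ that start near $\mathcal U\cap\{f\le t_2\}$ stay in a compact subset of the interior of $\mathcal U$, and are below level $t_1$ after a fixed time $T$. Apply the fluid limit on successive blocks of $T/\eta$ steps. This gives $\PP_x(\theta_n\notin\mathcal U)\le ne^{-c/\eta}$. Hence $V_\lambda(x,y)\ge c$ for all $\lambda$, a contradiction.

(iii) We first show that for all $x,u,T$ there is a solution of \eqref{eq:DI} from $x$ with
\begin{equation}\label{eq:control}
V(x,\gamma(T))\le CT|u|^2 .
\end{equation}
Consider the law of $\theta_{\lfloor T/\eta\rfloor}$ under the shifted dynamics, and take $y$ in the support of a subsequential weak limit. By the fluid limit, $y$ is the endpoint of a solution from $x$. Under the shifted law, the log-likelihood ratio is a sum of $\lfloor T/\eta\rfloor$ conditionally Gaussian terms, with means and variances at most $C|u|^2$. So along the subsequence, the original chain ends in any fixed ball around $y$ with probability at least $e^{-(CT|u|^2+o(1))/\eta}$. Comparison with \eqref{eq:upper} proves \eqref{eq:control}.

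Let $\chi$ be a unit speed parametrization of the arc. For almost every $t$, by \ref{q:chain}, the point $z=\chi(t)$ and the direction $e=\dot\chi(t)$ satisfy $\ip{\zeta}{e}=0$ for all $\zeta\in\partial f(z)$. Fix $\mu\in(0,1)$. In a small ball around $z$ we have $f\ge f(z)$, and $|\ip{\zeta}{e}|\le\mu^3$ for all subgradients. For small $s$, apply \eqref{eq:control} from $z$ with $u=\mu e$ and $T=s/\mu$. While $\gamma$ is in the ball, \eqref{eq:descent} gives
\[
|\gamma(t')-z|^2/t'\le\int_0^{t'}|\dot\gamma|^2\le\mu\ip{e}{\gamma(t')-z}.
\]
Hence $|\gamma(t')-z|\le s$ for $t'\le T$, and $\gamma$ stays in the ball. Also $\ip{e}{\gamma(T)-z}\ge(1-\mu^2)s$. Together these give $|\gamma(T)-z-se|\le\sqrt2\,\mu s$, and therefore $V(z,z+se)\le C\mu s$. As $\mu$ is arbitrary, the Lipschitz function $t\mapsto V(x,\chi(t))$ has non-positive derivative almost everywhere.

(iv) Concatenate solutions from \eqref{eq:control} with $u=0$ and $T=1$. The resulting curve is bounded and has $\int_0^\infty|\dot\gamma|^2<\infty$. So for every $x$ there is $z\in\crit$ with $V(x,z)=0$ and $f(z)\le f(x)$.

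Let $\mathcal R=\{y:V(x,y)=0\}$ and $t=\min_{\mathcal R}f$. Every $y\in\mathcal R$ at level $t$ is a local minimizer. Otherwise there are $y_n\to y$ below level $t$, and $z_n\in\crit$ below level $t$ with $V(y_n,z_n)=0$. Since $f(\crit)$ is finite, a limit of the $z_n$ would be a point of $\mathcal R$ below level $t$.

Let $Z$ be a component of $\{f\le t\}$ that meets $\mathcal R$. The set $Z\cap\mathcal R$ is closed. It is also open in $Z$, by (iii) and local arcwise connectedness. So $Z\subset\mathcal R$ and $f\equiv t$ on $Z$.
\end{proof}

\begin{lemma}\label{lem:W}
Every sequence $\eta\to0$ has a subsequence along which $-\eta\log\pi_\eta(\cdot)$ converges locally uniformly to a continuous function $W$ with $\min W=0$. Every such limit satisfies
\begin{align}
W(y)&\le W(x)+V(x,y)\quad\text{for all }x,y,\label{eq:W1}\\
W(y)&=\min_{x\in\crit}\{W(x)+V(x,y)\}.\label{eq:W2}
\end{align}
Moreover, put $J(\mathcal A,\mathcal B)=\min_{x\in\mathcal A,\,y\in\mathcal B}\{W(x)+V(x,y)\}$. For every partition of $\crit$ into non-empty unions of components $\mathcal A$ and $\mathcal B$,
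\begin{equation}\label{eq:W3}
J(\mathcal A,\mathcal B)=J(\mathcal B,\mathcal A).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail} the laws $\pi_\eta$ are exponentially tight. So along a subsequence they satisfy a large deviation principle with a good rate function $W$ \cite[Lemma 4.1.23]{DZ}. Stationarity gives
\[
\pi_\eta(y)=(e^\lambda-1)\int\sum_{n\ge1}e^{-\lambda n}p_\eta^n(x,y)\,\pi_\eta(dx).
\]
Hence $\liminf\eta\log\pi_\eta(y)\ge-W(x)-V(x,y)$ for every $x$, locally uniformly in $y$. This proves \eqref{eq:W1}, so $W$ is finite and locally Lipschitz. It also proves the lower bound on the density. The upper bound follows from
\[
\pi_\eta(y)\le C\eta^{-d}\big[\pi_\eta(B(y,r))+\pi_\eta(|\theta|\ge\rho)+e^{-cr^2/\eta^2}\big],
\]
which holds for fixed $r,\rho$ and small $\eta$.

For \eqref{eq:W2}, take a bounded open $O\supset\crit$ and a large $M$. Choose a ball $K$ with $\pi_\eta(K^c)\le e^{-M/\eta}$, and then $T$ from Lemma~\ref{lem:zero}(i). Split the stationary paths of length $n=\lceil T/\eta\rceil$ that end at $y$ according to whether they visit $O$ before time $n$. This gives
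\[
\pi_\eta(y)\le\sum_{l=1}^n\int_Op_\eta^l(x,y)\,\pi_\eta(dx)+C\eta^{-d}e^{-M/\eta}.
\]
Apply \eqref{eq:upper}, let $M\to\infty$, and shrink $O$ to $\crit$.

For \eqref{eq:W3}, let $O_{\mathcal A},O_{\mathcal B}$ be disjoint open $r$-neighborhoods of $\mathcal A,\mathcal B$, and let $O$ be their union. Let $j_{\mathcal{AB}}$ be the stationary probability that $\theta_0\in O_{\mathcal A}$ and the next visit to $O$ is in $O_{\mathcal B}$. The restriction of $\pi_\eta$ to $O$ is invariant for the first return chain, so $j_{\mathcal{AB}}=j_{\mathcal{BA}}$. Put $\mathsf q_n=\PP_{\pi_\eta}(\theta_0\in O_{\mathcal A},\theta_n\in O_{\mathcal B})$. Then
\[
\mathsf q_n\le n\,j_{\mathcal{AB}},\qquad j_{\mathcal{AB}}\le\sum_{n<T/\eta}\mathsf q_n+e^{-M/\eta},
\]
where the second bound uses Lemma~\ref{lem:zero}(i). Sum the first bound against $e^{-\lambda n}$ and use Theorem~\ref{thm:V}. Use \eqref{eq:upper} in the second. Letting $\lambda\to0$ and $M\to\infty$, we find that $-\eta\log j_{\mathcal{AB}}$ tends to the infimum of $W(x)+V(x,y)$ over $O_{\mathcal A}\times O_{\mathcal B}$. Now let $r\to0$.
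\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) By Lemmas~\ref{lem:tail} and \ref{lem:W}, it suffices to show that every limit $W$ is positive outside the wells. Suppose it is not. By \eqref{eq:W2} and Lemma~\ref{lem:zero}(ii), $W$ then vanishes at a critical point outside the wells. Let $t$ be the highest level of such a point. Let $\mathcal A$ be the set of critical points at level $t$ outside the wells, and let $\mathcal B=\crit\setminus\mathcal A$.

Lemma~\ref{lem:zero}(iv) gives $J(\mathcal A,\mathcal B)=0$. By \eqref{eq:W3} there are $x\in\mathcal B$ and $y\in\mathcal A$ with $W(x)=V(x,y)=0$. By Lemma~\ref{lem:zero}(ii), $x$ is not in a well and $f(x)\ge t$. The maximality of $t$ forces $x\in\mathcal A$, a contradiction.

(b) Each $K_i$ is a point or a well, so $V$ vanishes on $K_i\times K_i$. Thus a limit $W$ takes a constant value $W_i$ on $K_i$. The equations \eqref{eq:W3} determine $(W_i)$ up to an additive constant. Indeed, let $W'$ be another solution, with corresponding $J'$, and suppose that $W-W'$ is not constant. Let $\mathcal A$ be the set where it attains its minimum $\mu$. Then $J(\mathcal A,\mathcal B)=J'(\mathcal A,\mathcal B)+\mu$ while $J(\mathcal B,\mathcal A)>J'(\mathcal B,\mathcal A)+\mu$, which is impossible.

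The vector $(E_i)$ is a solution. To see this, apply the Markov chain tree theorem \cite[Chapter 6]{FW} to the finite chain with rates $e^{-V(K_i,K_j)/t}$. Equate its stationary fluxes across a cut, and let $t\to0$. Hence $W_i=E_i-\min_jE_j$. By \eqref{eq:W2}, every subsequential limit equals the stated function.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gibbs} and \ref{thm:var}}

From now on Assumption~\ref{as:iso} holds. Put $F=2(f-f^*)/\tau^2$ and $h=2(b-f^*)/\tau^2$.

\begin{lemma}[Reversal]\label{lem:rev}
The function $S(x,y)=F(x)+V(x,y)$ is symmetric, and $S\ge h$.
\end{lemma}

\begin{proof}
Fix $\lambda,x,y$. Pass to the limit in Lemma~\ref{lem:metric}(i) and (ii) using \eqref{eq:trunc}. On compact sets $V_\lambda$ is comparable to the Euclidean distance. For $0<r<|x-y|$ there is $z$ with $|z-x|=r$ and $V_\lambda(x,y)=V_\lambda(x,z)+V_\lambda(z,y)$. By Lemma~\ref{lem:tail}, $V_\lambda(x,z)\to\infty$ as $|z|\to\infty$. Iterate the splitting and let $r\to0$. The Arzel\`a--Ascoli theorem gives a Lipschitz curve $\gamma:[0,1]\to\rd$ from $x$ to $y$ with
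\begin{equation}\label{eq:geo}
V_\lambda(x,\gamma(t'))=V_\lambda(x,\gamma(t))+V_\lambda(\gamma(t),\gamma(t')),\qquad t\le t'.
\end{equation}

Fix a truncation for which \eqref{eq:trunc} holds in a neighborhood of $\gamma$. Let $\eps>0$ be small. Round the truncated drift to a definable map $a$ with finitely many values, with error at most $\eps$. Stratify its discontinuity set $X$, with an isolated point added, by \ref{q:strat}. Regard $\rd\setminus X$ as one more stratum.

Consider a time $t$ with $\dot\gamma(t)\ne0$, and put $z=\gamma(t)$ and $e=\dot\gamma(t)/|\dot\gamma(t)|$. For almost every such $t$ two things hold. First, $e$ is tangent to the stratum through $z$, because the set of times spent in a stratum has only countably many isolated points. Second, by \ref{q:chain}, $\ip{\zeta}{e}$ has the same value $\mu=(f\circ\gamma)'(t)/|\dot\gamma(t)|$ for all $\zeta\in\partial f(z)$.

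If $z\in X$, then \ref{q:strat} gives a Lipschitz field with $v(z)=e$, so Lemma~\ref{lem:straight} applies on a small ball around $z$. If $z\notin X$, its conclusion holds with $\Phi=\mathrm{id}$. By upper semicontinuity, $|\ip{\nabla f}{e}-\mu|\le\eps$ almost everywhere near $z$. Let $a'$ be $a^{z,e}$ with its $e$-component replaced by the constant $\mu$. Then $|\nabla f\circ\Phi-a'|\le C\eps$ almost everywhere on a small ball around $z$.

Consider the unit step chain with drift $a'(\eta\,\cdot)$ and covariance $\tau^2I$. Its $e$-coordinate is a random walk with $\mathcal N(-\mu,\tau^2)$ increments. The other coordinates form an independent Markov chain. For the transitions $w\to w+se$ and $w+se\to w$, that chain contributes the same factor. So for every $n$ the ratio of the two $n$-step densities is
\[
\exp\Big(-\frac{(s+n\mu)^2-(s-n\mu)^2}{2n\tau^2}\Big)=e^{-2s\mu/\tau^2}.
\]
The Green functions therefore have the same ratio. Rescaling $\Phi$ by $1/\eta$ preserves $\Lip(\Phi-\mathrm{id})$. So Lemma~\ref{lem:metric}(iii) and \eqref{eq:trunc} give, for all small $s>0$,
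\begin{equation}\label{eq:local}
\big|V_\lambda(z,z+se)-V_\lambda(z+se,z)-2s\mu/\tau^2\big|\le C\eps s .
\end{equation}
Here $C$ does not depend on $\eps$ or $t$.

Let $\psi(t)=V_\lambda(\gamma(t),x)-V_\lambda(x,\gamma(t))+F(\gamma(t))$, which is Lipschitz. By \eqref{eq:geo} and the triangle inequality, for $t'>t$,
\[
\psi(t')-\psi(t)\le V_\lambda(\gamma(t'),\gamma(t))-V_\lambda(\gamma(t),\gamma(t'))+F(\gamma(t'))-F(\gamma(t)).
\]
By \eqref{eq:local}, $\psi'\le C\eps|\dot\gamma|$ almost everywhere. As $\eps$ is arbitrary, $\psi(1)\le\psi(0)$. This says that $F(y)+V_\lambda(y,x)\le F(x)+V_\lambda(x,y)$. Exchanging $x$ and $y$ gives equality.

Finally, for every $t$,
\[
F(x)+V_\lambda(x,y)\ge F(x)+V_\lambda(x,\gamma(t))=F(\gamma(t))+V_\lambda(\gamma(t),x)\ge F(\gamma(t)).
\]
So the left side is at least $h(x,y)$. Let $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
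Lemma~\ref{lem:rev} gives \eqref{eq:rev}. Let $W$ be a limit from Lemma~\ref{lem:W}, and put $u=W-F$. Then $W(x)+V(x,y)=u(x)+S(x,y)$. We use two observations.
\begin{enumerate}[label=(\arabic*)]
\item If $V(x,y)=0$, then $u(x)\le u(y)$. Indeed, \eqref{eq:W1} gives $W(x)\le u(y)+S(y,x)=u(y)+F(x)$.
\item For every $z$ there is $x\in\crit$ with $W(x)+V(x,z)=W(z)$ and $u(x)\le u(z)$. This follows from \eqref{eq:W2} and $S(x,z)\ge F(z)$.
\end{enumerate}
By (1) and Lemma~\ref{lem:zero}, $u$ is constant on each well and attains its maximum $M$ over $\rd$ on a well. Let $\mathcal B$ be the union of the components of $\crit$ on which $u\equiv M$. Suppose that $\mathcal A=\crit\setminus\mathcal B$ is not empty, and let $s_0=\min_{\mathcal A\times\mathcal B}S$. By symmetry, $J(\mathcal B,\mathcal A)=M+s_0$.

Since $S\ge h$, some component $\mathcal U$ of $\{F\le s_0\}$ meets both $\mathcal A$ and $\mathcal B$. It contains a whole component of $\mathcal A$, and hence a point $x_0$ with $u(x_0)<M$. Let $M'<M$ be the largest of $u(x_0)$ and the values of $u$ on the wells in $\mathcal A$. By (1) and Lemma~\ref{lem:zero}(iv), the closed sets
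\[
\{z:u(z)\le M'\}\qquad\text{and}\qquad\{z:V(z,y)=0\text{ for some }y\in\mathcal B\}
\]
cover $\rd$. Both meet the connected set $\mathcal U$, so some $z\in\mathcal U$ belongs to both. The point $x$ given by (2) for this $z$ has $u(x)\le M'$, so $x\in\mathcal A$. Therefore
\[
J(\mathcal A,\mathcal B)\le W(z)\le M'+s_0<J(\mathcal B,\mathcal A),
\]
which contradicts \eqref{eq:W3}.

Thus $u\equiv M$ on $\crit$, and by (2) everywhere. Since $\min W=\min F=0$, we conclude that $W=F$. The statements about $\pi_\eta(\phi)$ follow with Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Write $\pi=\pi_\eta$, $\bar H=2H/\tau^2$ and $\bar\Gamma=2\Gamma/\tau^2$. For $g\in L^2(\pi)$ define
\[
\En(g)=\Var_\pi(g)-\Var_\pi(Pg)=\frac12\iiint\big(g(y)-g(y')\big)^2P(z,dy)P(z,dy')\,\pi(dz).
\]

\noindent\textbf{Step 1: two Poincar\'e inequalities.}
Partition $\rd$ into cubes of side $\eta$. Let $Q,Q'$ be equal or touching cubes in a fixed compact set. By Theorem~\ref{thm:gibbs} and the lower bound on the transition density, the Lebesgue mean of $(g(y)-g(y'))^2$ over $Q\times Q'$ is at most $e^{(\min_QF+o(1))/\eta}\En(g)$.

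Two points $x,y$ of a fixed ball are joined by a sequence of at most $C\eta^{-d}$ touching cubes that meet $\{F\le h(x,y)\}$. By Minkowski's inequality, the corresponding mean for the cubes of $x$ and $y$ is at most $e^{(h(x,y)+o(1))/\eta}\En(g)$. Since $h(x,y)\le\max\{h(x,\theta^*),h(y,\theta^*)\}$, we have
\[
h(x,y)-F(x)-F(y)\le\bar H,\qquad\tfrac12h(x,y)-F(x)-F(y)\le\tfrac12\bar\Gamma .
\]
Integrate against $\pi\otimes\pi$ over the ball, and use Lemma~\ref{lem:tail} outside it. For every fixed $M$ we obtain, uniformly in $g$,
\begin{align}
\Var_\pi(g)&\le e^{(\bar H+o(1))/\eta}\En(g)+e^{-M/\eta}\|g\|_\infty^2,\label{eq:P2}\\
\pi(|g-\pi(g)|)&\le e^{(\bar\Gamma/2+o(1))/\eta}\En(g)^{1/2}+e^{-M/\eta}\|g\|_{L^2(\pi)}.\label{eq:P1}
\end{align}

\noindent\textbf{Step 2: upper bounds.}
Let $|\phi|\le1$ and $v_n=\Var_\pi(P^n\phi)$. By \eqref{eq:P2},
\[
v_{n+1}\le v_n-e^{-(\bar H+o(1))/\eta}\big(v_n-e^{-M/\eta}\big).
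\]
So $v_n\le2e^{-M/\eta}$ for $n\ge e^{(\bar H+\eps)/\eta}$. For $x\in K$, the law $P(x,\cdot)$ is bounded by $e^{C_K/\eta}\pi$ apart from a mass $o(1)$. Taking $M>2C_K$ gives $\limsup\eta\log t_{\rm mix}\le\bar H$.

Now let $\phi$ be $1$-Lipschitz. Put $\bar\phi=\phi-\pi(\phi)$ and $g=\sum_{n\ge0}P^n\bar\phi$. We first need a crude bound on $g$. Assumption~\ref{as:diss} gives $\E_\theta|\theta_1|^2\le(1-\alpha\eta)|\theta|^2+C\eta$ for small $\eta$. So $P^{\lceil1/\eta\rceil}$ satisfies a geometric drift condition with constants independent of $\eta$. By \eqref{eq:segment}, it satisfies a minorization condition on any fixed ball with constant $e^{-C/\eta}$. The explicit constants in Harris' theorem \cite{HM} then give
\[
|P^n\bar\phi(\theta)|\le e^{C/\eta}\big(1-e^{-C/\eta}\big)^n(1+|\theta|^2).
\]
Hence $\|g\|_{L^2(\pi)}\le e^{C/\eta}$, and we take $M$ larger than this $C$.

We have $g-Pg=\bar\phi$ and $\pi(g)=0$. The variance formula of \cite[Section 2]{YBVE} becomes
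\[
\sigma^2:=\sigma^2_\pi(\phi)=2\pi(\bar\phi g)-\pi(\bar\phi^2)=\En(g).
\]
By Lemma~\ref{lem:tail} and the Cauchy--Schwarz inequality, the complement of a large fixed ball contributes $o(1)$ to $\pi(\bar\phi g)$. On the ball, $\bar\phi$ is bounded. So \eqref{eq:P1} gives $\sigma^2\le e^{(\bar\Gamma/2+o(1))/\eta}\sigma+o(1)$. Therefore $\sigma^2\le e^{(\bar\Gamma+o(1))/\eta}$, uniformly in $\phi$.

\medskip\noindent\textbf{Step 3: lower bounds.}
There is nothing to prove when the exponent is zero. Let $x$ lie in a well with $h_0=h(x,\theta^*)>F(x)$, and let $\eps$ be small. For $z\in\{x,\theta^*\}$, let $\mathcal U_z$ be the component of $z$ in $\{F<h_0-\eps\}$. These two sets have disjoint closures. Let $\nu_z$ be $\pi$ conditioned on $B(z,\eta)$. By Theorem~\ref{thm:gibbs},
\begin{equation}\label{eq:warm}
\nu_zP^l\le e^{(F(x)+o(1))/\eta}\,\pi\qquad\text{for all }l\ge0 .
\end{equation}
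A step out of $\mathcal U_z$ either starts within $r$ of its boundary or is longer than $r$. The second event has probability at most $e^{-cr^2/\eta^2}$. So the stationary probability of such a step is at most $e^{-(h_0-\eps-o(1))/\eta}$. By a union bound, with probability $1-o(1)$ the chain started from $\nu_z$ stays in $\mathcal U_z$ up to time
\[
n=\big\lfloor e^{(h_0-F(x)-2\eps)/\eta}\big\rfloor .
\]
In particular $\|\nu_xP^n-\nu_{\theta^*}P^n\|_{\rm TV}\to1$, so $t_{\rm mix}>n$. Choosing $x$ to attain $H$ completes the proof of the first limit.

For the variance, choose $x$ to attain $\Gamma>0$, and let $\phi=\min(1,\dist(\cdot,\mathcal U_{\theta^*}))$. Then $\phi=0$ on $\mathcal U_{\theta^*}$, and $\phi\ge2c$ on $\mathcal U_x$ for some $c>0$. So for each $\eta$ there is $z\in\{x,\theta^*\}$ such that, on $\mathcal U_z$, the function $\bar\phi$ has constant sign and modulus at least $c$. By \eqref{eq:warm},
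\[
\frac{cn}2\le\Big|\sum_{l<n}\nu_z(P^l\bar\phi)\Big|=|\nu_z(g)-\nu_z(P^ng)|\le2e^{(F(x)+o(1))/\eta}\pi(|g|).
\]
Since $h_0-2F(x)=\bar\Gamma$, this gives $\pi(|g|)\ge e^{(\bar\Gamma-2\eps-o(1))/\eta}$. Now \eqref{eq:P1} yields $\sigma\ge e^{(\bar\Gamma/2-2\eps-o(1))/\eta}$, which proves the second limit.

Finally, suppose that the global minimizers form a connected set. Then $F(x)>0$. Also $F\ge F(x)$ on $\mathcal U_x$, because $x$ attains $\Gamma$. The bounded Lipschitz function $\phi=\min(f,f^*+1)$ satisfies $\pi(\phi)\to f^*$. So $\bar\phi\ge c$ on $\mathcal U_x$ for small $\eta$, and the same argument applies with $z=x$.
\end{proof}

\end{document}
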